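# STABLE IDENTIFICATION ACROSS KEY COLLISIONS IN AUTOREGRESSIVE TRANSFORMERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Transformer cache with $n$ entries, key width $d$, and value width $s$ has local state dimension $D=n(d+s)$. Recovering it from output probabilities becomes unstable when keys approach each other. We ask how many fixed scalar measurements predict future outputs with one Lipschitz constant, whether or not keys collide. For wide heads and long caches, the answer is $(2+o(1))D$. Almost every choice of $2D+1$ single-pass interventions has this property on all bounded caches. Conversely, the limiting differences of colliding caches fill a linear space of dimension $(2-o(1))D$, which every stable family of measurements must resolve. If keys stay a fixed distance apart, $D+nd+1$ linear combinations of moments suffice. For infinitely many widths this smaller count is asymptotically necessary, even for arbitrary continuous invariants. To leading order, an entry therefore costs $d+s$ coordinates locally, up to $2d+s$ when entries can exchange places, and $2d+2s$ when keys can collide. We also show that the factor two in the known embedding dimension of multisets cannot be lowered in general.

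## 1 INTRODUCTION

A description of a model's internal state is useful when small errors in it cause only small errors in the behavior it predicts. Anonymous (2026) constructs an exact state for a fixed Transformer by merging cache entries with equal keys and adding their values. That paper identifies the state with finitely many interventions and proves that its local dimension is $D$. Its stability bound (Proposition 12 there) holds only near a regular state, and its experiments find cache inversion ill-conditioned. We ask whether fixed measurements can predict behavior uniformly through key collisions, and how many are needed.

That $2D+1$ generic measurements identify a $D$-dimensional analytic family is a general principle (Sontag, 2003; Amir et al., 2023). It gives no Lipschitz bound and does not say whether a particular model needs the factor two. For attention caches, the best lower bound known to us is $D$, by invariance of domain (Anonymous, 2026; He & Yu, 2026). Multisets of $n$ points in $\mathbb R^d$ are caches without values. For these, Dym et al. (2025) list $nd$ and $(2n-1)d$ as the best bounds on the embedding dimension; see also Syed et al. (2026).

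Several of our tools are established. Moment distances describe Gaussian mixtures without a separation assumption (Doss et al., 2023). Projection away from secant directions goes back to Whitney and is used in bi-Lipschitz invariant theory (Cahill et al., 2024). Buczyński et al. (2019) use limits of colliding points to construct interpolation spaces. The characteristic classes in Section 6 come from work on configuration spaces and $k$-regular maps (Chisholm, 1979; Hung, 1990; Blagojević et al., 2015; 2016; 2021).

The main new ingredient is a collision at two scales. About $\sqrt{2s}$ key coordinates contract at rate $\varepsilon$, and the rest contract at rate $\varepsilon^2$ along a quadratic graph. We divide the entries between two caches so that their attention denominators cancel to second order. Their numerators can then differ in any direction of a linear space whose dimension is nearly the parameter count of both caches together.

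Our central result is that stable identification takes $(2+o(1))D$ measurements (Theorems 3 and 5). Theorems 6 and 7 separate the cost of collisions from the cost of forgetting the order of entries.

**Table 1:** Measurements needed for stable identification when $d=s\to\infty$ and $n/d\to\infty$.

| Domain | Lower bound | Upper bound |
|---|---|---|
| Near one cache with distinct keys (known) | $D$ | $D$ |
| Keys a small fixed distance apart | $(5/4-o(1))D$; $(3/2-o(1))D$ for infinitely many widths | $3D/2+1$ |
| All bounded caches | $(2-o(1))D$ | $2D+1$ |

## 2 MODEL, STATE DOMAIN, AND MEASUREMENTS

### 2.1 A bounded cache in a fixed decoder

We use the decoder and controls of Anonymous (2026, Section 2). The decoder is pre-normalized, has positive stabilizers, and attends to all stored entries. A *continuation* $e$ specifies finitely many tokens. It may gate branches, replace queries, replace or suppress appended entries, and reset or translate the residual. It cannot address a historical slot. Write $\mathcal L_e$ for its final centered log probabilities. A family of continuations is *bounded* if their lengths and numerical controls are bounded.

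One cache group varies, and the rest of the state is fixed. A cache $\xi=((\kappa_j,v_j))_{j=1}^n$ has keys in a closed ball of $\mathbb R^d$ and observable values in a closed ball of $\mathbb R^s$. Both balls are centered at zero and have arbitrary positive radii. Let $\mathcal X$ be the set of these caches, and $\mathcal X_\Delta$ the subset whose keys are pairwise at least $\Delta$ apart. The decoder uses $\xi$ only through

$$Z_\xi(q)=\sum_j e^{q^{\mathsf T}\kappa_j},\qquad N_\xi(q)=\sum_j e^{q^{\mathsf T}\kappa_j}v_j. \tag{1}$$

Two caches are *equivalent* if they have the same distinct keys, multiplicities, and value sums. By linear independence of exponentials, this holds exactly when their functions (1) agree.

**Assumption 1 (Readable cache).** The centered terminal readout is nonzero, some head has a write matrix $G$ of full column rank $s\ge1$, and the feed-forward nonlinearities are $C^1$.

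An *isolated pass* resets the residual to a vector with read–write coordinates $\delta$, appends a zero key with value $b$, and runs only that head, with query $q$. After a fixed affine change, the log probability ratio of one fixed token pair is

$$y_\theta(\xi)=\psi\!\left(\delta+G\,\frac{N_\xi(q)+b}{Z_\xi(q)+1}\right),\qquad \psi(w)=\frac{a_0^{\mathsf T}w}{\sqrt{\|w\|^2+c_f}}, \tag{2}$$

with constants $a_0\ne0$ and $c_f>0$ (Anonymous, 2026, Section 4). The control $\theta=(q,b,\delta)$ ranges over an open ball $\Theta$.

### 2.2 Libraries and stability

Define the moment vector

$$\mu(\xi)=\Big(\sum_j\kappa_j^\beta\,(1,v_j)\Big)_{|\beta|\le n}\in\mathbb R^K,\qquad \mathcal M=\mu(\mathcal X). \tag{3}$$

Its entries $\sum_j\kappa_j^\beta$ are the *key moments*, and the others are the *value moments*.

A *library of size $k$* is a map $\mathcal E=f\circ\mu$, where $f$ is a $C^1$ map from a neighborhood of $\mathcal M$ to $\mathbb R^k$. By Theorem 2 below, this includes any $k$ log probability ratios from fixed continuations of any length. A pass that records several ratios contributes each of them to $k$.

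A map $\mathcal E$ is *stable* on a set of caches if, for every bounded family of continuations, there is a constant $C$ such that

$$\sup_e\|\mathcal L_e(\xi)-\mathcal L_e(\xi')\|\le C\,\|\mathcal E(\xi)-\mathcal E(\xi')\| \tag{4}$$

for all $\xi,\xi'$ in the set. This is the inequality of Anonymous (2026, Proposition 12), now required globally.

## 3 CONSTRUCTING A STATE THAT IS REGULAR AT COLLISIONS

No library recovers the keys with a uniform Lipschitz constant. Splitting a repeated entry into keys $\kappa\pm\varepsilon u$ changes the moments by only $O(\varepsilon^2)$. Prediction, however, does not require the keys.

**Theorem 2 (Moment realization).** *Under Assumption 1:*

1. *There is a real analytic map $\mathcal S:\mathbb R^d\times\mathbb R^K\to\mathbb R^{1+s}$ with $\mathcal S(q,\mu(\xi))=(Z_\xi(q),N_\xi(q))$. Two caches are equivalent if and only if their moments agree.*
2. *Each $\mathcal L_e$ is a $C^1$ function of $\mu$ near $\mathcal M$. Over a bounded family of continuations, these functions have a common Lipschitz constant on $\mathcal M$.*
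3. *At distinct keys, $\mu$ has injective differential, as do the key moments as a function of the keys.*

*Proof sketch.* The moments determine the polynomial whose roots are the attention scores. Reducing the exponential modulo this polynomial evaluates (1) without finding any root. Appendix B gives the details. □

## 4 STABLE IDENTIFICATION THROUGH FINAL PROBABILITIES

**Theorem 3 (Stable identification).** *Under Assumption 1, for almost every $(\theta_1,\dots,\theta_{2D+1})\in\Theta^{2D+1}$, the library $\mathcal E=(y_{\theta_i})_i$ has a constant $C$ such that*

$$\|\mu(\xi)-\mu(\xi')\|\le C\,\|\mathcal E(\xi)-\mathcal E(\xi')\| \tag{5}$$

*for all $\xi,\xi'\in\mathcal X$. In particular, it is stable on $\mathcal X$.*

*Proof sketch.* Pairs of moment vectors and their limiting difference directions form sets of dimension at most $2D$. Each is detected by some isolated pass, so $2D+1$ generic passes detect them all. Compactness gives the constant (Appendix C). □

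**Corollary 4 (Stability criterion).** *On any subset of $\mathcal X$, a map is stable if and only if it satisfies (5).*

*Proof.* Inequality (5) implies (4) by Theorem 2(2). Conversely, apply (4) to the passes of Theorem 3. □

Suppose these $2D+1$ observations have total error at most $\eta$. Any cache in $\mathcal X$ that fits them within $\eta$ predicts the whole bounded family within $2C\eta$, with $C$ from (4). This holds even if the fitted cache has the wrong number of distinct keys.

## 5 MINIMAL LIBRARIES ACROSS KEY COLLISIONS

Suppose $d\ge2$. Let $a\ge2$ be the least integer such that $\binom{a+1}2\ge s$ or $a=d$, and put

$$R=\binom{a+2}{2},\qquad m=\lfloor R/2\rfloor+1.$$

**Theorem 5 (Collisions double the dimension).** *Under Assumption 1, every library that is stable on $\mathcal X$ has size*

$$k\ \ge\ \lfloor n/m\rfloor\; s\,(R+d-a). \tag{6}$$

*Consequently, the minimum size $k_{\min}$ satisfies*

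$$2D\left(1-\frac4{\min(d,\sqrt s)}-\frac{4s}{n}\right)\ \le\ k_{\min}\ \le\ 2D+1. \tag{7}$$

*Proof sketch.* Start from a cache with $\lfloor n/m\rfloor$ clusters of $m$ equal keys. Open each cluster in two ways, using the two-scale construction. The rescaled moment differences converge to a dense subset of a linear space whose dimension is the right side of (6). Stability forces one fixed differential to be injective on this space (Appendix D). □

When $m$ divides $n$, (6) gives $k>1.63D$ for $d=s=64$ and $k>1.72D$ for $d=s=128$. Here $m=40$ and $m=77$, respectively. Excluding exact collisions does not help, since (4) extends by continuity from caches with distinct keys to all of $\mathcal X$.

## 6 SEPARATED KEYS AND CONTINUOUS INVARIANTS

A *complete invariant* is a map whose fibers are exactly the equivalence classes. The next result shows that Theorem 5 depends both on collisions and on the smoothness of model outputs.

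**Theorem 6 (A smaller global state).** *Under Assumption 1:*

1. *For each $\Delta>0$, some $D+nd+1$ linear combinations of the moments form a stable library on $\mathcal X_\Delta$.*
2. *There is a continuous, stable, complete invariant $\mathcal X\to\mathbb R^{D+nd+1}$.*

*Proof sketch.* Encode the values at a much smaller scale than the keys. In comparing two caches, only the difference of their value lists then matters, which removes $ns$ parameters from the dimension count (Appendix E). □

The invariant in part 2 sorts projections of the keys, so it is not required to be a library. Its excess over $D$ has a topological cause. Let $\nu(n)$ be the number of ones in the binary expansion of $n$.

**Theorem 7 (The cost of forgetting order).** *For all sufficiently small $\Delta\ge0$:*

1. *Let $s\ge0$ and $0\le\ell<d$, and suppose $d+s+\ell$ is divisible by a power of two greater than $\ell$. Every continuous complete invariant $\mathcal X_\Delta\to\mathbb R^k$ has $k\ge D+\ell\,(n-\nu(n))$.*
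2. *Under Assumption 1, let $\ell=\lfloor(d-1)/2\rfloor$ and let $p\ge d+s+\ell$ be an odd prime. Every library that is stable on $\mathcal X_\Delta$ has size $k\ge D+\ell\,(p-1)\lfloor n/p\rfloor$.*

*Proof sketch.* Moving keys around each other permutes the local coordinates, including the attached values. Characteristic classes of the resulting bundle prevent it from fitting into too few fixed coordinates (Appendix F). □

For $d=s=(2^{2j+1}+1)/3$, part 1 applies with $\ell=d-1$, so Theorem 6 is asymptotically sharp. For any $d=s$, part 2 with a prime between $3d$ and $6d$ gives the bound $5/4$ in Table 1.

**Multisets.** Taking $s=0$, a continuous permutation-invariant map that separates all multisets of $n$ points in $\mathbb R^d$ needs

$$k\ge nd+\big(2^{\lceil\log_2d\rceil}-d\big)\big(n-\nu(n)\big).$$

Point clouds in $\mathbb R^3$ thus need at least $4n-\nu(n)$ coordinates. For $d=2^j+1$, the ratio of this bound to the known upper bound $(2n-1)d$ tends to one as $j,n\to\infty$.

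## 7 SCOPE, LIMITATIONS, AND CONCLUSION

Key collisions prevent stable recovery of keys but still allow stable prediction of behavior. For wide heads and long caches, that prediction takes twice the local state dimension, and generic single-pass interventions attain this count.

The results concern arbitrary bounded caches and measurements fixed in advance. They do not give lower bounds for prompt-reachable caches or adaptive measurements. The constant in (4) comes from compactness and may be very large, and we give no efficient fitting algorithm. The lower-order terms in (7) remain open. So does the leading constant for separated keys at widths $d=s=2^j$, which we place only between $5/4$ and $3/2$.

## A STANDARD FACTS

Closures and semialgebraic images of a semialgebraic set are semialgebraic and have no larger dimension. Every semialgebraic set is a finite union of smooth submanifolds of at most its dimension (Bochnak et al., 1998, Chapter 2).

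If $f$ is $C^1$ near $x$ and $x_i,x_i'\to x$, then

$$f(x_i)-f(x_i')=Df(x)(x_i-x_i')+o(\|x_i-x_i'\|). \tag{8}$$

The following lemma is a version of the principle of Sontag (2003) and Amir et al. (2023).

**Lemma 8 (Generic witnesses).** *Let $T$ be semialgebraic of dimension less than $k$, let $\Theta$ be an open ball, and let $F$ be analytic near $T\times\Theta$. Suppose $F(z,\cdot)\not\equiv0$ for every $z\in T$. Then for almost every $(\theta_1,\dots,\theta_k)$, no $z\in T$ has $F(z,\theta_i)=0$ for all $i$.*

*Proof.* We may assume $T$ is a manifold. At a zero $(z,\theta)$, the function $F(z,\cdot)$ vanishes to finite order. Hence some multi-index $\beta$ has $\partial_\theta^\beta F=0$ and $\nabla_\theta\partial_\theta^\beta F\ne0$ there. Fix $\beta_1,\dots,\beta_k$ and impose these conditions at each $(z,\theta_i)$. They define a submanifold of $T\times\Theta^k$ of codimension $k$. Its dimension is less than that of $\Theta^k$, so its projection is null. There are countably many choices of multi-indices. □

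## B PROOF OF THE MOMENT REALIZATION

*Proof of Theorem 2.* (1) For $x\in\mathbb R^K$ and $0\le i\le n$, set $P_i(q,x)=\sum_{|\beta|=i}\binom i\beta q^\beta x_\beta$. At $x=\mu(\xi)$ this equals $\sum_jz_j^i(1,v_j)$, where $z_j=q^{\mathsf T}\kappa_j$.

Apply Newton's identities to the first components of $P_1,\dots,P_n$. They give a monic polynomial $\chi(z)$ of degree $n$ whose coefficients are polynomials in $(q,x)$. At $x=\mu(\xi)$ it equals $\prod_j(z-z_j)$.

Let $A$ be multiplication by $z$ on $\mathbb R[z]/(\chi)$, and write $\exp(A)1=\sum_{i<n}c_i(q,x)z^i$. The $c_i$ are analytic everywhere. Evaluation at a root gives $e^{z_j}=\sum_ic_iz_j^i$. Thus $\mathcal S=\sum_{i<n}c_iP_i$ has the required property, and equal moments imply equivalence. The converse follows from (3). Differentiating (1) also gives

$$\partial_q^\beta\mathcal S(0,x)=x_\beta\qquad(x\in\mathcal M,\ |\beta|\le n). \tag{9}$$

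(2) In every read of this cache, replace the historical denominator and numerator by $\mathcal S(q,x)$. The computation becomes a finite composition of $C^1$ maps of $x$ and the numerical controls. All denominators are positive when $x\in\mathcal M$, so it is defined on an open set containing all such inputs. A bounded family has finitely many token and control patterns. For each pattern, a $C^1$ map is Lipschitz on compact subsets of its domain.

(3) Let $\lambda$ be any linear form separating the keys. Choose a univariate polynomial $Q$ of degree at most $n$ with $Q'(\lambda(\kappa_i))=\mathbf 1\{i=j\}$. Along a tangent vector $(\dot\kappa,\dot v)$, the derivative of $\sum_iQ(\lambda(\kappa_i))$ is $\lambda(\dot\kappa_j)$. Such forms $\lambda$ are dense, so stationary key moments force $\dot\kappa=0$. The derivative of $\sum_iQ'(\lambda(\kappa_i))v_i$ is then $\dot v_j$, so stationary value moments force $\dot v=0$. □

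## C PROOF OF STABLE IDENTIFICATION

*Proof of Theorem 3.* Substituting $\mathcal S$ in (2) gives $y_\theta=f_\theta\circ\mu$, where $f_\theta(x)$ is jointly analytic near every pair with $x\in\mathcal M$. Let $T_1$ be the set of pairs of distinct points of $\mathcal M$. Let $T_0$ consist of all $(x,\dot x)$ for which some $(x_i,x_i')\in T_1$ satisfy

$$x_i,x_i'\to x,\qquad \frac{x_i-x_i'}{\|x_i-x_i'\|}\to\dot x.$$

The set $T_1$ is semialgebraic of dimension at most $2D$. So is $T_0$, which is a slice of the closure of a semialgebraic graph over $T_1$.

The function $\psi$ has no nonzero period, because its gradient is nonzero at the origin and tends to zero at infinity.

Suppose $x,x'\in\mathcal M$ and $f_\theta(x)=f_\theta(x')$ on $\Theta$. By analyticity this holds for all $\theta$. For fixed $q,b$, the difference of the two head writes is a period of $\psi$, hence zero. Since $G$ is injective,

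$$\frac{N+b}{Z+1}=\frac{N'+b}{Z'+1}\quad\text{for all }q,b.$$

Therefore $Z=Z'$ and $N=N'$, and (9) gives $x=x'$.

Now suppose $(x,\dot x)\in T_0$ and $Df_\theta(x)\dot x=0$ on $\Theta$, hence for all $\theta$. Put $(\dot Z,\dot N)=D_x\mathcal S(q,x)\dot x$. For fixed $q,b$, the derivative of $\psi$ vanishes everywhere in the direction

$$G\left(\frac{\dot N}{Z+1}-\frac{(N+b)\dot Z}{(Z+1)^2}\right).$$

This vector is a period, hence zero. Varying $b$ gives $\dot Z=0$ and $\dot N=0$ for all $q$. But (8) and (9) give $\partial_q^\beta(\dot Z,\dot N)(0)=\dot x_\beta$, contradicting $\|\dot x\|=1$.

Apply Lemma 8 to $T_1$ and to $T_0$. For almost every choice of $2D+1$ controls, $f=(f_{\theta_i})_i$ is injective on $\mathcal M$ and satisfies $Df(x)\dot x\ne0$ on $T_0$.

If (5) failed, there would be pairs in $T_1$ with $\|f(x_i)-f(x_i')\|/\|x_i-x_i'\|\to0$. Pass to a subsequence along which both points and the unit difference converge. Distinct limit points contradict injectivity. Equal limit points contradict the condition on $T_0$, by (8). Stability now follows from Theorem 2(2). □

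## D PROOF OF THE COLLISION BOUND

### D.1 A balanced interpolation set

Let $\mathcal P_j$ be the space of homogeneous polynomials of degree $j$ on $\mathbb R^a$. Then $\mathcal P=\mathcal P_0\oplus\mathcal P_1\oplus\mathcal P_2$ has dimension $R$.

**Lemma 9.** *There are points $t_1,\dots,t_{2m}\in\mathbb R^a$ and signs $\sigma_i\in\{\pm1\}$ such that no nonzero element of $\mathcal P$ vanishes at all the points, and*

$$\sum_i\sigma_iP(t_i)=0\qquad(P\in\mathcal P). \tag{10}$$

*In particular, exactly $m$ signs are positive.*

*Proof.* Use the following points:

- the all-ones vector, with sign $-1$;
- for each $i$, the points $\lambda_i^+\mathbf e_i$ and $\lambda_i^-\mathbf e_i$, with signs $+1$ and $-1$;
- for each $i<j$, the point $\tau_{ij}\mathbf e_i+\tau_{ji}\mathbf e_j$, with sign $\sigma_{ij}=\sigma_{ji}$, where $\tau_{ij}\tau_{ji}=\sigma_{ij}$;
- the origin, once or twice, so that the total is $2m$.

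The last two classes contain an odd number of points. Choose their signs to sum to one. Then (10) holds for constants. It holds for each product of two distinct coordinates because $\sigma_{ij}\tau_{ij}\tau_{ji}-1=0$.

The remaining equations are $\lambda_i^+-\lambda_i^-=A_i$ and $(\lambda_i^+)^2-(\lambda_i^-)^2=B_i$, where

$$A_i=1-\sum_{j\ne i}\sigma_{ij}\tau_{ij},\qquad B_i=1-\sum_{j\ne i}\sigma_{ij}\tau_{ij}^2.$$

For fixed $i$, the $\tau_{ij}$ range independently over the nonzero reals. The polynomials $A_i$ and $B_i\pm A_i^2$ in these variables have nonzero linear parts. A generic choice of $(\tau_{ij})_{i<j}$ therefore makes all of them nonzero. Take $\lambda_i^\pm=(B_i\pm A_i^2)/(2A_i)$, which solves the equations.

Each axis now contains three distinct points, $0$ and $\lambda_i^\pm\mathbf e_i$. An element of $\mathcal P$ vanishing at all of these contains only products of distinct coordinates. The third class of points forces each of those coefficients to vanish. □

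### D.2 Opening one cluster in two ways

A *jet datum* $\Lambda$ consists of linear maps $\Lambda_j:\mathcal P_j\to\mathbb R^s$ for $j=0,1,2$, and vectors $z_1,\dots,z_{d-a}\in\mathbb R^s$. These data form a vector space of dimension $s(R+d-a)$.

Fix an interior point $c$ of the key ball. For a polynomial $\phi$ on $\mathbb R^d$, let $\phi_j\in\mathcal P_j$ be the degree-$j$ part of $t\mapsto\phi(c+(t,0))$. Define

$$\langle\Lambda,\phi\rangle_c=\sum_{j=0}^2\Lambda_j(\phi_j)+\sum_{l=1}^{d-a}z_l\,\partial_{a+l}\phi(c).$$

Call $\Lambda$ *attainable* if every $z_l$ equals $\Lambda_2(g_l)$ for some $g_l\in\mathcal P_2$. Attainable data are dense. Indeed, if $a=d$ there is no condition. Otherwise $\dim\mathcal P_2\ge s$, so surjective maps $\Lambda_2$ are dense.

Fix an attainable datum and put $g=(g_l)_l$. Evaluation at the points of Lemma 9 is injective on $\mathcal P$. Hence there are $u_i^{(j)}\in\mathbb R^s$ such that $P\mapsto\sum_iu_i^{(j)}P(t_i)$ equals $\Lambda_j$ on $\mathcal P_j$ and vanishes on the other two summands. Set

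$$\kappa_i=c+\big(\varepsilon t_i,\ \varepsilon^2g(t_i)\big),\qquad v_i=\sigma_i\varepsilon^{1/2}\big(\varepsilon^2u_i^{(0)}+\varepsilon u_i^{(1)}+u_i^{(2)}\big). \tag{11}$$

All these entries tend to $(c,0)$ as $\varepsilon\downarrow0$. Taylor expansion gives

$$\phi(\kappa_i)=\phi_0+\varepsilon\phi_1(t_i)+\varepsilon^2\Big(\phi_2+\sum_l\partial_{a+l}\phi(c)\,g_l\Big)(t_i)+O(\varepsilon^3).$$

By (10) and the choice of $u_i^{(j)}$,

$$\sum_i\sigma_i\phi(\kappa_i)=O(\varepsilon^3),\qquad \sum_i\sigma_i\phi(\kappa_i)v_i=\varepsilon^{5/2}\langle\Lambda,\phi\rangle_c+O(\varepsilon^{7/2}). \tag{12}$$

### D.3 Adding the clusters

*Proof of Theorem 5.* Put $J=\lfloor n/m\rfloor$ and choose distinct interior centers $c_1,\dots,c_J$. Let $\xi_0$ contain $m$ copies of each $(c_h,0)$, together with $n-Jm$ fixed entries. For jet data $\boldsymbol\Lambda=(\Lambda^1,\dots,\Lambda^J)$, define

$$w(\boldsymbol\Lambda)=\Big(0,\ \sum_h\langle\Lambda^h,\kappa^\beta\rangle_{c_h}\Big)_{|\beta|\le n}\in\mathbb R^K.$$

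This linear map is injective. To see this, take a linear form $\lambda$ separating the centers, and multiply $\prod_{h'\ne h}(\lambda-\lambda(c_{h'}))^3$ by an arbitrary polynomial of degree at most two. The products have arbitrary derivatives through order two at $c_h$, and zero derivatives through order two at the other centers. Their degree is at most $3J-1\le n$, since $m\ge4$. Thus $w(\boldsymbol\Lambda)=0$ forces every $\Lambda^h=0$.

For attainable data, apply (11) at every center. Put the positively signed entries in $\xi_\varepsilon$ and the negatively signed entries in $\xi'_\varepsilon$, and add the fixed entries to both. For small $\varepsilon$, both caches lie in $\mathcal X$, and they converge to $\xi_0$. By (12),

$$\varepsilon^{-5/2}\big(\mu(\xi_\varepsilon)-\mu(\xi'_\varepsilon)\big)\longrightarrow w(\boldsymbol\Lambda).$$

Let $\mathcal E=f\circ\mu$ be stable. Corollary 4 and (8) give

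$$\|w(\boldsymbol\Lambda)\|\le C\,\|Df(\mu(\xi_0))\,w(\boldsymbol\Lambda)\|.$$

Neither $C$ nor $\xi_0$ depends on $\boldsymbol\Lambda$. By density, the inequality holds for all data. The differential therefore has rank at least $Js(R+d-a)$, which proves (6).

For (7), the choice of $a$ gives $\binom a2\le s$ and $a\ge\min(d,\sqrt s)$. Also $2m\le R+2=\binom a2+2a+3\le8s$. Put

$$\rho=\frac{s(R+d-a)}{2m(d+s)}.$$

If $\binom{a+1}2\ge s$, then $R+d-a\ge d+s$, so

$$\rho\ge\frac s{2m}\ge\frac{a(a-1)}{a^2+3a+6}\ge1-\frac4a.$$

Otherwise $a=d$ and $d/s<2/a$, so $\rho\ge\frac R{R+2}\cdot\frac s{s+d}\ge1-\frac4a$.

In both cases (6) gives $k\ge2D\rho(1-m/n)$. This implies the lower bound in (7) whenever that bound is positive. The upper bound is Theorem 3. □

## E PROOF OF THE SMALLER GLOBAL STATE

*Proof of Theorem 6.* Write $\kappa$ and $v$ for the lists of keys and values. We first choose a continuous, semialgebraic, permutation-invariant map $F$ such that

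$$\min_{\pi\in S_n}\|\kappa-\pi\kappa'\|\le C_1\|F(\kappa)-F(\kappa')\| \tag{13}$$

on the relevant set of keys.

For part 1, let $F$ be the key moments. If (13) failed, take optimally labeled pairs violating it by unbounded factors, and pass to a convergent subsequence. By Theorem 2(1) the limits are the same multiset, so the two sequences have the same limit. Its keys are distinct, and (8) contradicts Theorem 2(3).

For part 2, let $F$ list the sorted projections of the keys onto $n!(d-1)+1$ vectors, any $d$ of which are independent. This map is piecewise linear and is bi-Lipschitz for the distance on the left of (13) (Balan et al., 2025, Theorem 1.2).

Write the value moments as $V(\kappa)v$, where the matrix $V$ is polynomial in $\kappa$. Let $\mathcal C$ be the closure of the set of vectors

$$\big(\lambda(F(\kappa)-F(\kappa')),\ V(\kappa)u\big),\qquad \lambda\in\mathbb R,\quad u\in\mathbb R^{ns}.$$

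It is a semialgebraic cone of dimension at most $k=2nd+ns+1=D+nd+1$. Its unit vectors form a compact set of dimension less than $k$. Lemma 8, applied to linear forms, gives a linear map $\Pi$ into $\mathbb R^k$ and a constant $c>0$ with $\|\Pi z\|\ge c\|z\|$ on $\mathcal C$. Define

$$\mathcal E(\xi)=\Pi\big(F(\kappa),\ \varepsilon V(\kappa)v\big).$$

This map is continuous and constant on equivalence classes. In part 1 it is linear in $\mu$.

Given two caches, label them to attain the minimum in (13), and put

$$z=\big(F(\kappa)-F(\kappa'),\ \varepsilon V(\kappa)(v-v')\big)\in\mathcal C.$$

The entries are bounded, so (13) gives $\|(V(\kappa)-V(\kappa'))v'\|\le C_2\|z\|$, with $C_2$ independent of $\varepsilon$. Hence

$$\|\mathcal E(\xi)-\mathcal E(\xi')\|\ge(c-\varepsilon C_2\|\Pi\|)\,\|z\|.$$

Fix $\varepsilon>0$ so that this coefficient is positive. The key moments differ by $O(\|z\|)$, by (13). The value moments differ by at most $(\varepsilon^{-1}+C_2)\|z\|$. Thus (5) holds, and $\mathcal E$ is stable and complete. □

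## F PROOF OF THE TOPOLOGICAL BOUNDS

### F.1 A family of separated keys

We use the configurations of Hung (1990). Cohomology in F.1 and F.2 has coefficients in $\mathbb F_2$, and $w$ now denotes the total Stiefel–Whitney class.

Take one perfect binary tree for each power of two in the binary expansion of $n$. The forest has $n$ leaves and $I=n-\nu(n)$ internal nodes. Its automorphism group $\mathsf P$ has order $2^I$ and acts faithfully on the leaves.

For an internal node $\iota$, let $h_\iota\in\mathbb R^n$ equal $1$ below its left child, $-1$ below its right child, and $0$ elsewhere. The group permutes these orthogonal vectors up to sign. Their span $W$ has a complement on which $\mathsf P$ acts trivially. Set

$$Y=\Big\{\sum_\iota h_\iota\otimes y_\iota:\ y_\iota\in S^\ell\Big\}\subset W\otimes\mathbb R^{\ell+1}.$$

Regard $\mathbb R^{\ell+1}$ as a subspace of $\mathbb R^d$. Give the trees distinct interior centers, and give leaf $j$ the key

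$$\kappa_j(y)=c_{\mathrm{tree}(j)}+\varrho\sum_\iota3^{-\operatorname{depth}(\iota)}h_\iota(j)\,y_\iota .$$

Two leaves whose last common ancestor has depth $i$ are at least $\varrho3^{-i}$ apart. For small $\varrho$, all keys are therefore distinct and interior. The assignment is equivariant, so $\mathsf P$ acts freely on $Y$. The quotient $B=Y/\mathsf P$ is a closed manifold of dimension $\ell I$. It carries the permutation bundle $\gamma=Y\times_{\mathsf P}\mathbb R^n$.

**Lemma 10.** *The component of $w(\gamma)^\ell$ in degree $\ell I$ is nonzero. If $Q>\ell$ is a power of two, then $w(\gamma)^Q=1$.*

*Proof.* The first class is the mod 2 Euler class of $Y\times_{\mathsf P}(W\otimes\mathbb R^\ell)$. Dropping the last coordinate of each $y_\iota$ defines a section of this bundle. It vanishes transversally at the $2^I$ points where every $y_\iota$ is a pole. These form one orbit, so the class is nonzero.

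For the second claim it suffices to treat one tree, since the forest gives a product. We use induction on the height, with height zero immediate. If $(B_h,\gamma_h)$ corresponds to height $h$, then

$$B_{h+1}=S^\ell\times_{\mathbb Z_2}B_h^2\ \subset\ \widetilde B=S^\infty\times_{\mathbb Z_2}B_h^2,$$

and $\gamma_{h+1}$ is the restriction of $\widetilde\gamma=S^\infty\times_{\mathbb Z_2}(\gamma_h\times\gamma_h)$. Let $\lambda$ be the sign line bundle and put $u=w_1(\lambda)$. A class on $\widetilde B$ is determined by its restrictions to the fiber $B_h^2$ and to the diagonal $\mathbb{RP}^\infty\times B_h$ (Quillen, 1971, Proposition 3.1).

On the fiber, $w(\widetilde\gamma)^Q=1$ and $u=0$. On the diagonal, $\widetilde\gamma=\gamma_h\oplus(\gamma_h\otimes\lambda)$, and

$$w(\gamma_h\otimes\lambda)=\sum_iw_i(\gamma_h)(1+u)^{2^h-i}.$$

By induction $w_i(\gamma_h)^Q=0$ for $i>0$. Both restrictions of $w(\widetilde\gamma)^Q$ thus agree with those of $(1+u^Q)^{2^h}$, so these classes are equal. On $B_{h+1}$, the class $u$ is pulled back from $\mathbb{RP}^\ell$, and $u^Q=0$. □

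### F.2 Continuous invariants

*Proof of Theorem 7(1).* Let $\mathcal E$ be a continuous complete invariant. For $y\in Y$ and a unit vector $\zeta\in(\mathbb R^{d+s})^n$, consider

$$\mathcal E\big((\kappa(y),0)+\varepsilon\zeta\big)-\mathcal E\big((\kappa(y),0)-\varepsilon\zeta\big).$$

Choose $\varepsilon$ and $\Delta$ small compared with the least key separation on $Y$, and so that both caches lie in $\mathcal X_\Delta$. Any permutation matching the two caches must be the identity. They are therefore inequivalent, and the displayed difference is nonzero.

The difference is $\mathsf P$-invariant and odd in $\zeta$. It defines a nowhere-zero section of $k$ copies of the tautological line bundle on the projectivization of $\gamma^{\oplus(d+s)}$. If $\omega$ is the first Stiefel–Whitney class of that line bundle, then $\omega^k=0$.

By the projective bundle formula, $1,\omega,\dots,\omega^{D-1}$ is a basis over $H^*(B)$. In this basis, the coefficient of $\omega^{D-1}$ in $\omega^{D-1+j}$ is the degree-$j$ part of $w(\gamma)^{-(d+s)}$. The divisibility hypothesis and Lemma 10 give $w(\gamma)^{-(d+s)}=w(\gamma)^\ell$, whose part in degree $\ell I$ is nonzero. Hence $\omega^{D-1+\ell I}\ne0$, and $k\ge D+\ell I$. □

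### F.3 Stable libraries at every width

*Proof of Theorem 7(2).* By Corollary 4 and Theorem 2(3), a stable library has injective differential at every interior cache whose keys are more than $\Delta$ apart. This proves the case $\ell=0$, so assume $d\ge3$.

Let $\operatorname{Conf}_p(\mathbb R^d)$ be the space of ordered $p$-tuples of distinct points, with the cyclic action of $\mathbb Z_p$. The natural map

$$H^j(B\mathbb Z_p;\mathbb F_p)\to H^j(\operatorname{Conf}_p(\mathbb R^d)/\mathbb Z_p;\mathbb F_p)$$

is injective for $j\le(d-1)(p-1)$ (Blagojević et al., 2015). Let $u$ be the mod $p$ first Chern class of a faithful character. Since $2\ell\le d-1$, the class $u^{\ell(p-1)}$ pairs nontrivially with some homology class. Choose a compact invariant set $Y_p$ of configurations whose quotient supports that class.

Place $J=\lfloor n/p\rfloor$ scaled copies of $Y_p$ in disjoint balls inside the key ball. Fix the remaining keys at distinct interior points elsewhere, and set all values to zero. Take $\Delta$ below the least key separation in this compact family. Let $\gamma$ now denote the permutation bundle of rank $n$ over $(Y_p/\mathbb Z_p)^J$.

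The library is permutation-invariant, so its differential embeds $\gamma^{\oplus(d+s)}$ in the trivial bundle of rank $k$. Let $\gamma^\perp$ be the complement, of rank $k-D$. The complex regular representation of $\mathbb Z_p$ has total Chern class $\prod_{j\in\mathbb F_p}(1+ju)=1-u^{p-1}$. Therefore

$$c(\gamma^\perp\otimes\mathbb C)=\prod_{h=1}^J\big(1-u_h^{p-1}\big)^{-(d+s)}\pmod p.$$

The coefficient of $\prod_hu_h^{\ell(p-1)}$ is $\binom{d+s+\ell-1}{\ell}^J$. It is nonzero modulo $p$ because $p\ge d+s+\ell$. Pairing with the product of the chosen homology classes shows that $c_{J\ell(p-1)}(\gamma^\perp\otimes\mathbb C)\ne0$. Hence $k-D\ge J\ell(p-1)$. □
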